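# Undirected Max-flows Within a Constant Factor of the Global Min-cut Are in $\mathcal{RNC}$

Claude

*Autonomous unpublished manuscript*

**Abstract** We give parallel algorithms for exact $s$-$t$ max-flow in undirected graphs. Their running time is governed by the ratio of the flow value $v$ to the global min-cut value $c$. For arbitrary integer weights, a randomized algorithm with $m$ processors runs in time $(\log n)^{O(v/c)}$, so the problem is in $\mathcal{RNC}$ whenever $v=O(c)$. In particular, a max-flow corresponding to a global min-cut can be found in $\mathcal{RNC}$, which answers a question asked by Karger in 1993. For polynomially bounded weights the time improves to $((v/c)\log n)^{O(1)}$, still with $m$ processors. With binary weights, the problem is $\mathcal P$-hard already when $v\le n^{\epsilon}c$, for any fixed $\epsilon>0$. The methods extend to graphs that have few near-minimum $s$-$t$ cuts.

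## 1 Introduction

We are given a connected undirected graph $G$ with $n$ vertices, $m$ edges and positive integer weights, together with two vertices $s$ and $t$. We want a flow from $s$ to $t$ of the greatest possible value $v$. Let $c$ be the value of the global min-cut of $G$. Then $v\ge c$, with equality exactly when some global min-cut separates $s$ from $t$.

Max-flow with binary weights is $\mathcal P$-complete [GSS82]. Karger [Kar93] showed that a global min-cut can nevertheless be found in $\mathcal{RNC}$, by an algorithm that never constructs a flow. He asked whether finding the flow corresponding to that cut is in $\mathcal{RNC}$ or is $\mathcal P$-complete. We show that it is in $\mathcal{RNC}$, and that the same holds for every constant ratio $v/c$.

**1.1 Previous Work.** Global min-cuts can now be found in polylogarithmic time with near-linear work [GG18]. For constant $v/c$, a minimum $s$-$t$ cut can be found in $\mathcal{RNC}$ with $n^{O(v/c)}$ processors by listing all small cuts [Kar93]. Neither algorithm gives a flow.

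With polynomially bounded weights, max-flow is in $\mathcal{RNC}$ by reduction to matching [KUW86], at a large polynomial processor cost. Rounding then gives approximate flows for arbitrary weights [SS91], but making them exact by scaling takes a number of phases that grows with the length of the weights. Polylogarithmic time for arbitrary weights is known under topological restrictions [EV18]. Strongly polynomial parallel algorithms for general graphs are studied in [KP26]. To our knowledge the case $v=c$ has remained open.

Parallel algorithms with small work are more limited. Agarwal et al. [AKL+24] find $(1-\epsilon)$-approximate undirected flows with $\tilde O(m/\epsilon^3)$ work in $\tilde O(1/\epsilon^3)$ time. This gives exact flows in time polynomial in $v$. Van den Brand, Gholizadeh, Jiang and de Vos [BGJV25] find exact flows for polynomially bounded weights with $\tilde O(m+n^{1.5})$ work in $\tilde O(\sqrt n)$ time. Sequentially, such flows take almost linear time [CKL+22], and a recent preprint reports near-linear time [NL26]. Large connectivity was used earlier to speed up sequential flow algorithms in [Kar99].

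| weights | restriction | time | work | source |
|---|---|---|---|---|
| polynomial | none | polylog | polynomial | [KUW86] |
| polynomial | none | $\tilde O(\sqrt n)$ | $\tilde O(m+n^{1.5})$ | [BGJV25] |
| polynomial | $v\le\operatorname{polylog} n$ | polylog | $\tilde O(m)$ | [AKL+24] |
| polynomial | $v\le c\operatorname{polylog} n$ | polylog | $\tilde O(m)$ | new |
| binary | $v=O(c)$ | polylog | $\tilde O(m)$ | new |

*Figure 1: Parallel Bounds for Exact Undirected Max-flow*

**1.2 New Results.** Section 2 describes the Tightening Algorithm. It finds an exact flow in any network whose vertices are covered by a few chains of infinite-capacity arcs. It uses a few rounds of min-cut computations, and the number of rounds does not depend on the capacities. Section 3 shows that the residual graph of an undirected flow has a cover by $O(v/c)$ chains, and finds one with $m$ processors.

Section 4 contains the main results. With $m$ processors and high probability, a max-flow can be found in time $((v/c)\log n)^{O(1)}$ for polynomially bounded weights (Theorem 4.1), and in time $(\log n)^{O(v/c)}$ for arbitrary weights (Theorem 4.2). We also observe that binary weights with $v\le n^\epsilon c$ give a $\mathcal P$-hard problem.

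Section 5 drops the assumption on $c$. It assumes instead that at most $N$ of the $s$-$t$ cuts are within a factor $1+\epsilon$ of the minimum. Undirected graphs with polynomially bounded weights then need $m$ processors and time polynomial in $1/\epsilon$ and $\log(nN)$. Directed graphs with arbitrary capacities need $(nN/\epsilon)^{O(1)}$ processors and time polynomial in $\log(nN/\epsilon)$.

**1.3 Conventions.** We use a CRCW PRAM with unit-cost arithmetic on numbers whose length is comparable to that of the weights, plus $\operatorname{polylog} n$ bits. Charging for bit operations does not affect membership in $\mathcal{RNC}$. We freely use the standard parallel algorithms for sorting, prefix sums, spanning forests and Euler tours. Parallel edges are merged, and $n$ is assumed to exceed a suitable constant.

Each edge of $G$ is viewed as two opposite arcs of the same weight $w$. For a function $g$ on arcs and a vertex set $S$, we write $g(S)$ for the sum of $g$ over the arcs leaving $S$. For a function $b$ on vertices, $b(S)$ is its sum over $S$.

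A *flow* $f$ takes opposite values on opposite arcs, so $f(S)$ is the net outflow from $S$. It is *feasible* if $f\le w$. Put $\chi(S)=[s\in S]-[t\in S]$. An $s$-$t$ flow of value $|f|\ge0$ is one with $f(S)=|f|\chi(S)$ for all $S$.

We rely on three published results.

* **Cut counting** [Kar93, Theorem 6.2]. For each integer $j\ge1$, at most $n^{2j}$ cuts have value at most $jc$.
* **Global min-cut** [GG18]. With high probability, $m$ processors find a global min-cut in polylogarithmic time.
* **Approximate routing** (Sherman's algorithm [She13] with the parallel congestion approximator of [AKL+24]). Suppose the weights are polynomially bounded, $b(V)=0$, and $b(S)\le\kappa w(S)$ for all $S$. With high probability, $m$ processors find in time $(\epsilon^{-1}\log n)^{O(1)}$ a flow $h$ with $h(S)=b(S)$ for all $S$ and $h\le(1+\epsilon)\kappa w$.

## 2 The Tightening Algorithm

A *chain network* $\mathcal N$ is a directed graph with an integer supply $b(x)$ at each vertex. Each arc either has a nonnegative integer capacity $u$ or is infinite. The infinite arcs form an acyclic graph, which contains $k$ given directed paths, the *chains*, that partition the vertices. We number a chain $x_1,\dots,x_p$ so that its arcs point down, from $x_{j+1}$ to $x_j$. Similar networks are used in labeling problems [Ish03].

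As in [PQ80], we describe cuts by closed sets. A set is *closed* if no infinite arc leaves it, so it meets every chain in a prefix. The *slack* of a closed set is
$$\phi(S)=u(S)-b(S),$$
and $\phi$ is submodular. A *routing* assigns nonnegative amounts to the arcs, within their capacities, so that each vertex $x$ has net outflow $b(x)$. By the max-flow min-cut theorem, a routing exists exactly when $\phi(V)=0$ and all slacks are nonnegative.

For closed sets $A\subseteq B$, let $\mathcal N[A,B]$ be the network induced on $B\setminus A$, with supplies adjusted as follows. Add to $b(x)$ the capacity from $A$ to $x$, and subtract the capacity from $x$ to $V\setminus B$. A set $X$ is closed in $\mathcal N[A,B]$ exactly when $A\cup X$ is closed in $\mathcal N$, and its slack there is
$$\phi(A\cup X)-\phi(A). \tag{1}$$

A closed set of slack zero splits the routing problem into two independent problems. The algorithm of Figure 2 creates such a set in the middle of a chain.

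```
Tighten(N)
    if no chain has two vertices, route N sequentially and stop
    let (y,x) be the middle arc of a longest chain
    among closed sets containing x but not y, find Y of least slack
    send φ(Y) units along (y,x), moving that much supply from y to x
    saturate the arcs leaving Y; add nothing to the arcs entering Y
    in parallel, Tighten(N[∅,Y]) and Tighten(N[Y,V])
```
*Figure 2: The Tightening Algorithm*

THEOREM 2.1. *If a chain network has a routing, the Tightening Algorithm finds an integral one. The recursion has depth at most $k\lceil\log n\rceil$, and the networks at any one depth are vertex-disjoint.*

*Proof.* The vertices reachable from $x$ by infinite arcs form a closed set that omits $y$, so $Y$ exists. Moving the supply lowers by $\phi(Y)$ the slack of each closed set containing $x$ but not $y$. It lowers no other slack. By the choice of $Y$, all slacks remain nonnegative, and the slack of $Y$ becomes zero.

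By (1), both smaller networks have routings. Their supplies account for the saturated arcs, so these routings combine into a routing of $\mathcal N$.

Each call replaces a longest chain, of $p\ge2$ vertices, by one of at most $\lceil p/2\rceil$ vertices, and it lengthens no chain. This bounds the depth. The networks routed sequentially have at most $k$ vertices. ∎

In any routing, an infinite arc enters some closed set $S$ and so carries at most $\phi(S)$. Its amount is therefore at most the total finite capacity plus $\sum_x|b(x)|$. In particular the numbers in the algorithm grow by only $O(\log n)$ bits.

It remains to find $Y$. We use the monotonicity of submodular minimizers [Top78] in a divide and conquer of the kind used for parametric cuts [Hoc01].

LEMMA 2.1. *Suppose the only infinite arcs are those of the $k$ chains. For any supplies, a closed set of least slack can be found in time $(\log n)^{O(k)}$ with a linear number of processors.*

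*Proof.* We use induction on $k$. Fix a chain $x_1,\dots,x_p$. The closed sets containing exactly $j$ of its vertices are described by
$$\mathcal N\big[\{x_1,\dots,x_j\},\ V\setminus\{x_{j+1},\dots,x_p\}\big],$$
which has $k-1$ chains. If $p=1$, try $j=0$ and then $j=1$.

Otherwise find a best such set $Y$ for $j=\lfloor p/2\rfloor$. If a closed set $S$ contains at most $j$ vertices of the chain, then $S\cup Y$ contains exactly $j$, and so
$$\phi(S\cap Y)\le\phi(S)+\phi(Y)-\phi(S\cup Y)\le\phi(S).$$
If $S$ contains at least $j$, then $\phi(S\cup Y)\le\phi(S)$ in the same way. It is therefore enough to search $\mathcal N[\emptyset,Y]$ and $\mathcal N[Y,V]$. These are disjoint, so we search them in parallel, continuing to halve the same chain. The time satisfies $T_k\le(\lceil\log n\rceil+2)(T_{k-1}+\operatorname{polylog}n)$. ∎

The search for $Y$ in Figure 2 is an instance of this lemma, with $j$ fixed on one chain.

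COROLLARY 2.1. *Suppose the only infinite arcs are those of the $k$ chains, and the $s$-$t$ max-flow value $\Delta$ is finite. An integral max-flow and a minimum cut can be found in time $(\log n)^{O(k)}$ with a linear number of processors.*

*Proof.* Start with zero supplies. Let $A$ be the smallest closed set containing $s$, and $B$ the largest one omitting $t$. Lemma 2.1 on $\mathcal N[A,B]$ gives a minimum cut and hence $\Delta$. Run the Tightening Algorithm with supplies $\Delta\chi$. ∎

## 3 Finding the Chains

We return to the undirected graph $G$. In Sections 3 and 4 we assume that an integer $\alpha$ with $v\le\alpha c$ is given. This loses nothing. Our algorithms end with a flow and a cut of equal value, which can be checked, so we may try $\alpha=1,2,4,\dots$, stopping each attempt at its time bound.

We may assume $\alpha\le n$, since otherwise a sequential algorithm meets our bounds. We also lower every weight above $2\alpha c$ to $2\alpha c$. This changes neither $c$ nor the minimum $s$-$t$ cuts. We say that a task is done *quickly* if $m$ processors do it in time $(\alpha\log n)^{O(1)}$ with high probability.

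**3.1 Three Subroutines.** The first is Cohen's flow rounding [Coh95]. We prove the form we need.

LEMMA 3.1. *Let $g$ be a circulation on $M$ edges, let $a$ be an arc, and let $0<\rho<1$. In time $(\log(M/\rho))^{O(1)}$, $M$ processors can round every value up or down so as to obtain an integral circulation $g'$ with $g'(a)\ge g(a)-\rho$.*

*Proof.* Define
$$\Phi(g')=\big(\lceil g(a)\rceil-g'(a)\big)^++2\sum_e\operatorname{dist}\big(g'(e),[\lfloor g(e)\rfloor,\lceil g(e)\rceil]\big).$$
Truncate the values off a spanning forest to $O(\log(M/\rho))$ binary places, and restore conservation on the forest. This raises $\Phi$ by at most $\rho$.

Now remove the binary places one at a time, least significant first. The edges whose last digit is 1 form a subgraph with even degrees. Split it into closed trails, and push one unit of that digit around each trail. Every term of $\Phi$ is linear between consecutive integers, so one of the two directions does not raise $\Phi$; use that one.

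At the end $g'$ is integral and $\Phi(g')\le\lceil g(a)\rceil-g(a)+\rho<2$. This gives both claims. ∎

The second subroutine computes, by repeated squaring, the compressed transitive closure of [Jag90].

LEMMA 3.2. *Let a directed graph of size $M$ have its vertices partitioned into $K$ given directed paths. With $M$ processors and $(K\log M)^{O(1)}$ time we can:*

*(a) build a table that answers reachability queries in constant time;*

*(b) find a simple path from a given vertex to any given vertex it reaches;*

*(c) given up to $M$ amounts, each to be sent from a vertex to one it reaches, send each along a walk using no arc more than $2M$ times, and compute the total on every arc.*

*Proof.* Call an arc outside the $K$ paths a *jump*. Let $T_h(x,i)$ be the earliest vertex of path $i$ that $x$ reaches with at most $2^h$ jumps. Suffix minima along the paths give $T_0$. The entry $T_{h+1}(x,i)$ is the earliest of the vertices $T_h(T_h(x,j),i)$ over all $j$. Taking $h=\lceil\log M\rceil$ proves (a).

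For (b), let $x$ be the start. For every $d\le M$, compose the tables according to the binary digits of $d$. This gives the earliest vertex on each path reached with at most $d$ jumps. Binary search then gives the least number $d(z)$ of jumps needed to reach each vertex $z$. A reachable $z\ne x$ takes as its parent its path predecessor, if that has the same value of $d$. Otherwise it takes the tail of an entering jump with value $d(z)-1$. The parents form a tree rooted at $x$.

For (c), each entry of $T_{h+1}$ stands for the concatenation of two walks of $T_h$. Pass the amounts down through the tables, and add them along path segments by prefix sums. Each resulting walk consists of at most $2M$ pieces, each a path segment followed by at most one jump. ∎

The third is a parallel form of merge sort for partial orders [DKM+11].

LEMMA 3.3. *Suppose a partial order on $n$ elements has no antichain larger than $k$, and one processor can compare two elements in polylogarithmic time. Then $n$ processors can partition it into at most $k$ chains in time $(k\log n)^{O(1)}$.*

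*Proof.* Recursion on the two halves gives at most $2k$ chains. Form the bipartite graph that joins a left copy of $x$ to a right copy of $y$ whenever $x>y$. Partitions into $q$ chains correspond to matchings of size $n-q$, with each element matched to the next one below it [Ful56]. While $q>k$, Dilworth's theorem guarantees an augmenting path.

To find one, let $x^j$ be the highest element of chain $j$ that is below $x$; binary search locates it. Build a directed graph on the right copies, a source and a sink, with these arcs:

* from each element to the next one down its chain;
* from $y$ to every $x^j$, if $y$ is matched to the left copy of $x$;
* from the source to every $x^j$, if the left copy of $x$ is unmatched;
* from each unmatched right copy to the sink.

An augmenting path gives a walk from source to sink. Conversely, on a simple source-sink path, the right copies at which it takes a non-chain arc are the right vertices of an augmenting path. Lemma 3.2(b) finds such a path. At most $k$ augmentations are needed. ∎

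**3.2 Sampling the Residual Graph.** Let $f$ be a feasible $s$-$t$ flow and let $r=w-f$ be its residual capacity. Thus
$$r(S)=w(S)-|f|\chi(S). \tag{2}$$
Karger and Levine [KL15] sample residual graphs to find augmenting paths. We sample them to find chains. For a large constant $C$, put
$$\Lambda=\lceil C\ln n\rceil,\qquad \tau=\alpha\Lambda,\qquad \gamma=\frac{c}{20\alpha^2\tau}.$$
A *sample* $D$ contains $\lfloor r(a)/\gamma\rfloor$ or $\lceil r(a)/\gamma\rceil$ copies of each arc $a$. The numbers are chosen independently, with mean $r(a)/\gamma$. A sample has size $m(\alpha\log n)^{O(1)}$. Let $D(S)$ count the copies leaving $S$. Call $D$ *good* if for every $S$,
$$\big|D(S)-r(S)/\gamma\big|\le\tfrac1{10}\max\big(r(S)/\gamma,\ \tau\big). \tag{3}$$

LEMMA 3.4. *A sample is good with high probability.*

*Proof.* The maximum in (3) is at least $\Lambda w(S)/(2c)$. If $w(S)\le2\alpha c$, this is true of $\tau$. Otherwise $r(S)\ge w(S)/2$, and $1/\gamma\ge\Lambda/c$.

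By Bernstein's inequality, (3) fails for $S$ with probability at most $2\exp(-\Lambda w(S)/(420c))$. By cut counting, the total failure probability is at most $\sum_{j\ge1}4n^{2j+2}e^{-\Lambda j/420}$. ∎

A good sample is nearly Eulerian once arcs from $s$ to $t$ are added. As in [EMPS16], this lets us use an undirected flow algorithm on a directed graph.

LEMMA 3.5. *For a good sample $D$ we can quickly build a reachability table. Given up to $n$ amounts, each to be sent from a vertex to one it reaches in $D$, we can also quickly send them along walks of $D$ that use each arc $n^{O(1)}$ times.*

*Proof.* Let $b(S)=D(S)-D(\bar S)+2|f|\chi(S)/\gamma$. This function is additive over vertices, and $b(V)=0$. By (2), it is the difference of the sampling errors at $S$ and at $\bar S$.

Let $S$ be nonempty and proper. Since $\gamma\tau\le c/20$, the two errors have total absolute value at most $(2w(S)/\gamma+2\tau)/10\le w(S)/(4\gamma)$. Hence
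$$D(S)+D(\bar S)\ge \frac{7w(S)}{4\gamma}\ge7|b(S)|.$$
So $D$ is connected as an undirected graph. Approximate routing in that graph, with $\epsilon=1$, gives a flow with net outflows $-b$ and at most $2/7$ on each copy in either direction.

Add one unit along each copy and double the result. Every copy now carries between 1 and 3 units forward. An extra arc $(s,t)$ carrying $4|f|/\gamma$ completes a circulation. Round it by Lemma 3.1, take an Euler tour of the resulting multigraph, and delete the traversals of the extra arc. This leaves at most $\lceil4\alpha c/\gamma\rceil=(\alpha\log n)^{O(1)}$ walks, which together use each copy between one and three times.

Make a new vertex for each visit of a walk to a vertex, and link the visits to any one vertex in a directed cycle. This preserves reachability and turns the walks into disjoint paths. Now apply Lemma 3.2. ∎

**3.3 The Width of the Residual Graph.** Given one or more good samples for the same flow $f$, write $x\succeq y$ if $x$ reaches $y$ in every one of them. Although the cover just constructed may have many walks, this preorder has width $O(\alpha)$.

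THEOREM 3.1. *Among any $2\alpha+2$ vertices, two are comparable under $\succeq$.*

*Proof.* Suppose $x_1,\dots,x_q$ are pairwise incomparable, where $q=2\alpha+2$. For $i\ne j$, choose a sample in which $x_i$ does not reach $x_j$. Let $S_{ij}$ be the set that $x_i$ reaches in it. No arc of that sample leaves $S_{ij}$, so (3) gives $r(S_{ij})\le\gamma\tau$. Let $Z$ be the set of arcs of $G$ that leave some $S_{ij}$. Its total residual capacity is at most $q^2\gamma\tau<c$.

Put $A_i=\bigcap_{j\ne i}S_{ij}$, and let $B$ be the set of vertices lying in at least two of the $A_i$. Every arc leaving $B$ or an $A_i$ belongs to $Z$. The sets $X_i=A_i\setminus B$ are disjoint, and $x_i\in X_i$. At most one of them contains $s$, so (2) gives
$$\sum_i r(X_i)\ge(q-1)c=(2\alpha+1)c.$$

On the other hand, an arc leaving $X_i$ either enters $B$ or is an arc of $Z$ with its tail outside $B$. By (2), the arcs entering $B$ have residual capacity at most $r(B)+2|f|$. The term $r(B)$ counts only arcs of $Z$ with tails inside $B$. Therefore $\sum_i r(X_i)<c+2\alpha c$, a contradiction. ∎

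COROLLARY 3.1. *Given at most $\Lambda$ good samples, we can quickly partition the vertices into at most $2\alpha+1$ chains of $\succeq$.*

*Proof.* Break ties between equivalent vertices by their indices, and use Lemmas 3.5 and 3.3. ∎

## 4 Parallel Complexity of Max-flow

We first treat polynomially bounded weights. That algorithm provides a very accurate starting flow for arbitrary weights, and the Tightening Algorithm supplies the remainder.

**4.1 Polynomially Bounded Weights.** We augment as though flow could move down a chain for free. We then realize these moves by one approximate routing, whose error costs at most half of what the augmentation gained. Put
$$k=2\alpha+1,\qquad \ell=\lceil\log n\rceil+1,\qquad \beta=\frac{20k\ell\Lambda\tau}{\gamma},\qquad \epsilon=\frac1{6\beta\alpha c}.$$
Note that $1/\epsilon=(\alpha\log n)^{O(1)}$. Approximate routing and Lemma 3.1 (with a return arc from $t$ to $s$) quickly give an integral feasible flow $f$ with
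$$v-|f|\le\epsilon v\le\frac1{6\beta}\le\frac\gamma4 .$$
Draw $\Lambda$ independent samples $D_1,\dots,D_\Lambda$ for $f$, and find the chains of Corollary 3.1. They stay fixed from now on.

A *level* is a maximal run of equivalent vertices in one chain. A *request* asks to move a positive amount from $x$ to $y$, where $x\succeq y$ and both lie in the same chain. It *occupies* the levels from that of $x$ down to that of $y$. The *load* of a set of requests is the largest total amount occupying one level. Finally, define the *excess*
$$\operatorname{ex}(S)=w(S)-v\chi(S)\ge0 .$$

LEMMA 4.1. *With high probability the following holds for every set of requests of load at most $L$ and every $S$. The requests from $S$ to $\bar S$ have total amount at most $5k\Lambda\tau L\operatorname{ex}(S)/\gamma$.*

*Proof.* For each ordered pair $x,y$, fix a set with residual capacity at most $\gamma/2$ that contains $x$ but not $y$, if there is one. Each sample has no arc leaving this set with probability at least $1/2$. So with high probability no such pair has $x\succeq y$. Assume this, and assume that all samples are good.

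If any request leaves $S$, it follows that $r(S)>\gamma/2$. Since $r(S)\le\operatorname{ex}(S)+\gamma/4$, we get $\operatorname{ex}(S)>\gamma/4$ and $r(S)\le2\operatorname{ex}(S)$. By (3),
$$D_j(S)\le5\tau\operatorname{ex}(S)/\gamma\quad\text{for every }j. \tag{4}$$

Consider the requests of one chain that leave $S$. Each occupies an interval of levels. The greedy algorithm for intervals gives $z$ of them that are disjoint, together with $z$ levels that meet all of them. Their total amount is therefore at most $zL$.

Number the disjoint requests $(x_1,y_1),\dots,(x_z,y_z)$ from the bottom of the chain. For $i\ge2$ the level of $y_i$ is strictly above that of $x_{i-1}$. Hence there is a sample $D_{j(i)}$ in which $x_{i-1}$ does not reach $y_i$. Choose $j(1)$ arbitrarily, and let $P_i$ be a path from $x_i$ to $y_i$ in $D_{j(i)}$.

If $h<i$ and $j(h)=j(i)$, then $P_h$ and $P_i$ are vertex-disjoint. Otherwise $x_h$ would reach $y_i$ in that sample, and so would $x_{i-1}\succeq x_h$. Every $P_i$ has an arc leaving $S$, so $z\le\sum_jD_j(S)$. Apply (4) and sum over the chains. ∎

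Build a balanced binary tree on the levels of each chain, and call the intervals at its nodes *blocks*. Each level lies in at most $\ell$ blocks. Each prefix or suffix of levels is a disjoint union of at most $\ell$ blocks. For blocks $I$ and $J$, the *bundle* $(I,J)$ consists of the arcs of $G$ from $I$ to $J$. An arc lies in at most $\ell^2$ bundles, so the nonempty bundles can be listed quickly.

LEMMA 4.2. *Assume the conclusion of Lemma 4.1. Let $g$ be an integral feasible $s$-$t$ flow with $\Delta=v-|g|\le\epsilon v$. We can quickly find either a cut of value $|g|$ separating $s$ from $t$, or an integral feasible flow of greater value, at least $|g|+\Delta/(8k^2\ell^3)$.*

*Proof.* *Finding a path.* For an integer $\theta\ge1$, let $H_\theta$ be the following directed graph on the levels. Each level has an arc to the next one down its chain. Each bundle $(I,J)$ on which $w-g$ sums to at least $\theta$ gives an arc from the top level of $I$ to the bottom level of $J$. The levels of $s$ and $t$ are distinct, by Lemma 4.1 applied to a minimum $s$-$t$ cut.

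Suppose the level of $s$ does not reach that of $t$ in $H_{\theta+1}$, where $\theta\ge0$. The union $S$ of the levels it reaches meets each chain in a prefix. The arcs leaving $S$ are thus partitioned into at most $(k\ell)^2$ bundles $(I,J)$ with $I\subseteq S$ and $J\subseteq\bar S$. None of these gives an arc of $H_{\theta+1}$, so
$$\Delta\le w(S)-|g|\le(k\ell)^2\theta. \tag{5}$$
If this happens for $\theta=0$, return $S$. Otherwise use binary search and Lemma 3.2 to find the largest $\theta$ for which $H_\theta$ has an $s$-$t$ path, and find a simple such path. Inequality (5) holds for this $\theta$. Put
$$\delta=\min\Big(\frac{\theta}{2\ell},\frac1{2\beta}\Big)\ge\frac{\Delta}{2k^2\ell^3},\qquad \eta=\beta\delta\le\frac12 .$$

*Sending $\delta$ along the path.* Choose a representative of each level, with $s$ and $t$ representing their own. A chain arc of the path becomes a request of amount $\delta$ between representatives.

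For a bundle $(I,J)$ on the path, distribute $\delta$ over its arcs, giving at most $(w(a)-g(a))/(2\ell)$ to arc $a$. For each arc used, add two requests for its amount. One goes from the representative of the top level of $I$ to the tail of the arc. The other goes from its head to the representative of the bottom level of $J$.

Let $p$ be the flow placed on the arcs of $G$. Let $d(S)$ be the amount of requests leaving $S$ minus the amount entering it. Then $p(S)+d(S)=\delta\chi(S)$.

Because the path is simple, each block serves at most once as $I$ and at most once as $J$. Hence $p\le(w-g)/2$, and the requests have load at most $(2\ell+2)\delta\le4\ell\delta$. Lemma 4.1 gives $d(S)\le\eta\operatorname{ex}(S)$ for all $S$.

*Realizing the requests.* The supplies $b=|g|\chi+d/\eta$ satisfy
$$b(S)\le w(S)-\Delta\chi(S)\le(1+\epsilon)w(S),$$
since $w(S)\ge v$ whenever $\chi(S)\ne0$. Approximate routing gives a flow $h\le(1+3\epsilon)w$ with these supplies. Let
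$$g'=(1-\eta)g+p+\eta h .$$
Then $g'(S)=(|g|+\delta)\chi(S)$ for all $S$. Since $p\le(1-\eta)(w-g)$, we also have $g'\le(1+3\epsilon\eta)w$.

Dividing $g'$ by $1+3\epsilon\eta$ gives a feasible flow. Its value $v'$ is at most $v\le\alpha c$, so
$$v'=|g|+\delta-3\epsilon\eta v'\ge|g|+\delta-3\epsilon\beta\delta\alpha c=|g|+\delta/2 .$$
In particular $\Delta>0$, and therefore $\Delta\ge1$. Round by Lemma 3.1 with $\rho=1/(8k^2\ell^3)$. Feasibility is preserved because the weights are integers. ∎

Starting from $f$, we reach $\Delta=0$ after $O(k^2\ell^3\log n)$ applications of the lemma. This proves:

THEOREM 4.1. *In an undirected graph with polynomially bounded integer weights, an integral max-flow and a minimum $s$-$t$ cut can be found with high probability in time $((v/c)\log n)^{O(1)}$ using $m$ processors.*

**4.2 Arbitrary Weights.** For large weights, shrinking $\Delta$ geometrically would take too many rounds. But once $\Delta$ is a polynomially small fraction of $c$, every sampled arc has far more capacity than the remaining flow can use. The chains can then be treated as infinite. Such abundant arcs are a standard device of strongly polynomial algorithms; see [Orl13].

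THEOREM 4.2. *In an undirected graph with arbitrary integer weights, an integral max-flow and a minimum $s$-$t$ cut can be found with high probability in time $(\log n)^{O(v/c)}$ using $m$ processors. For $v=O(c)$ the problem is in $\mathcal{RNC}$.*

*Proof.* Let $E$ be a large constant. Exponents written $O(1)$ below do not depend on $E$. Recall that all weights are at most $2nc$. If $c\le n^{2E}$, use Theorem 4.1.

Otherwise put $\sigma=\lfloor c/n^{2E}\rfloor$ and $U=m\sigma$, and round the weights down to multiples of $\sigma$. Every cut loses less than $U\le c/2$. Theorem 4.1, applied in units of $\sigma$, gives an integral flow $f$ that is feasible in $G$ and has $\Delta=v-|f|<U$.

Let $r=w-f$, and draw one sample $D$ for $f$. Call an arc *thin* if $r(a)<n^EU$. The expected number of thin arcs in $D$ is at most $2mn^EU/\gamma\le n^{O(1)-E}$. So with high probability $D$ is good and has no thin arc.

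Find at most $2\alpha+1$ chains by Corollary 3.1. Form a chain network in which each arc of $G$ has capacity $\min(r(a),U)$, and an infinite arc joins each vertex to the next one down its chain.

Every $s$-$t$ cut of this network has capacity at least $\Delta$. A minimum $s$-$t$ cut $S$ of $G$ has $r(S)=\Delta$, so only thin arcs leave it. No arc of $D$ leaves it, and hence no chain arc does. The network therefore has max-flow value exactly $\Delta$. Corollary 2.1 finds a flow and a cut of this value. Since $\Delta<U$, the cut has residual capacity $\Delta$ and is a minimum $s$-$t$ cut of $G$.

Each chain arc carries at most $(2m+2)U$, by the remark after Theorem 2.1. Its tail reaches its head in $D$, so Lemma 3.5 moves its flow onto a walk of $D$. Each arc of $D$ then carries at most $n^{O(1)}U\le n^EU$ in all, which is within its residual capacity. Every other arc carries at most $r(a)$. Adding this flow to $f$ gives a feasible flow of value $v$. ∎

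COROLLARY 4.1. *In an arbitrarily weighted undirected graph, a flow of value $c$ between any two given vertices can be found in $\mathcal{RNC}$ using $m$ processors. In particular, so can a max-flow corresponding to a global min-cut.*

*Proof.* Attach a new source to $s$ by an edge of weight $c$. The global min-cut and the max-flow of the new graph both have value $c$. ∎

**4.3 Comparison to Larger Flows.** Theorem 4.2 needs both of its restrictions in some form, unless $\mathcal P\subseteq\mathcal{RNC}$. For directed graphs, even the global min-cut value is $\mathcal P$-hard [Kar93]. For undirected graphs, the familiar reduction from directed cuts [PR75] gives the following.

THEOREM 4.3. *For each fixed $\epsilon>0$, computing $v$ is $\mathcal P$-hard for undirected graphs with binary weights and $v\le n^\epsilon c$.*

*Proof.* Take a directed max-flow instance [GSS82] with $n_0\ge3$ vertices, capacities $u$ and total capacity $T\ge1$. Let $b(x)$ be the capacity leaving $x$ minus the capacity entering it. Forget the directions. For each $x\ne s,t$, add an edge $sx$ of weight $2T$ and an edge $xt$ of weight $2T+b(x)$.

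An $s$-$t$ cut $S$ now has value $2u(S)-b(s)+2T(n_0-2)$, so $v$ determines the directed max-flow value. Also $c\ge T$ and $v\le2n_0T$. Attach $\lceil(2n_0)^{1/\epsilon}\rceil$ new leaves to $s$ by edges of weight $T$. ∎

## 5 Extensions of the Algorithm

When $v/c$ is small, cut counting shows that there are few near-minimum $s$-$t$ cuts. This property alone is enough for parallel max-flow. In this section we are given $0<\epsilon\le1$ and $N\ge2$ such that *at most $N$ of the $s$-$t$ cuts have value at most $(1+\epsilon)v$*.

**5.1 Undirected Graphs.** We raise the connectivity by adding a few edges, and afterwards remove them from the flow.

THEOREM 5.1. *Under this assumption, a max-flow in an undirected graph with polynomially bounded integer weights can be found with high probability in time $(\epsilon^{-1}\log(nN))^{O(1)}$ using $m$ processors.*

*Proof.* Compute $\tilde v\in[v/2,v]$. Put $q=\lfloor\log N\rfloor+3$ and $\mu=\lceil\epsilon\tilde v/q\rceil\le v$. Start with the single piece $V$. While the subgraph induced by some piece has a cut of value less than $\mu$, split that piece along the cut.

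We never reach $q$ pieces. If we did, the edges between pieces would weigh less than $\epsilon v$ in total. Starting from a minimum $s$-$t$ cut, we could move each of $q-2$ pieces avoiding $s$ and $t$ wholly to either side. This would give $2^{q-2}>N$ cuts of value at most $(1+\epsilon)v$.

Choose a vertex $x$ in each final piece that avoids $s$ and $t$, and add edges $sx$ and $xt$ of weight $\mu$. All $s$-$t$ cuts grow by the same amount, at most $q\mu$. Every cut now has value at least $\mu$, because it splits a piece, separates $s$ from $t$, or separates a chosen vertex from both. The new ratio of max-flow to min-cut is thus $O(q/\epsilon)$. Theorem 4.1 finds an integral max-flow and a minimum cut $S\ni s$.

Let $g$ be the restriction of this flow to $G$. It saturates all arcs leaving $S$, whose total weight is $v$, and sends nothing into $S$. A chosen vertex $x\in S$ has $xt$ saturated, so its net outflow in $g$ is at most zero. Similarly a chosen vertex outside $S$ has net outflow at least zero.

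Decompose $g$ into closed walks and walks from vertices of positive net outflow to vertices of negative net outflow. The walks that leave $S$ carry $v$ units, start at $s$ and end at $t$. Their sum is a max-flow of $G$.

We compute this sum by splicing, following [AKL+24]. Direct each edge along $g$. Attach each unbalanced vertex to a new terminal, so that the original vertices conserve flow. In one round, every arc picks one of its ends at random. At each original vertex, lay the entering arcs that picked it end to end on a line, with their amounts as lengths. Do the same for the leaving arcs, from the same origin. Replace each overlap by an arc bypassing the vertex, keep the leftovers, and discard loops.

The number of arcs does not grow, and amounts stay integral. With probability at least $1/4$, at least half of the flow through a given vertex is bypassed. The total flow through original vertices therefore shrinks by a factor $7/8$ in expectation, and with high probability it is zero after $O(\log n)$ rounds. Keep the arcs from the terminal of $s$ to that of $t$, and undo the rounds, passing the kept amounts back to the arcs they came from. ∎

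**5.2 Directed Graphs.** With more processors we can list the closed sets, and neither sampling nor approximate routing is needed.

THEOREM 5.2. *Under the same assumption, a max-flow in a directed graph with arbitrary integer capacities can be found with high probability in time $(\log(nN/\epsilon))^{O(1)}$ using $(nN/\epsilon)^{O(1)}$ processors. Randomness is used only for one max-flow computation with capacities at most $(n/\epsilon)^{O(1)}$.*

*Proof.* Assume $v>0$. Let $W$ be the largest bottleneck capacity of an $s$-$t$ path, so that $W\le v\le mW$. Cap the capacities at $mW$, round them down to multiples of $\sigma=\lceil\epsilon W/n^{10}\rceil$, and find a max-flow $f$ by [KUW86]. If $\sigma=1$ we are done. Otherwise $\Delta=v-|f|$ is less than $U=m\sigma\le2\epsilon v/n^8$.

Consider the residual graph of $f$ under the original capacities. Call an arc *big* if its residual capacity is at least $n^5U$. An $s$-$t$ cut that no big arc leaves has value at most $v+n^7U\le(1+\epsilon)v$. There are at most $N$ such cuts, and they include all minimum cuts.

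Contract into $s$ everything that $s$ reaches by big arcs, and into $t$ everything that reaches $t$ by big arcs. Contract each remaining strong component of big arcs, choosing a representative. Delete the arcs entering $s$ or leaving $t$. Between the remaining components, replace the big arcs by their transitive closure and make these arcs infinite. Cap the other capacities at $U$.

This network has max-flow value $\Delta$ and at most $4N$ closed sets. An antichain of size $j$ generates $2^j$ closed sets, so Lemma 3.3 covers the network by at most $\log(4N)$ chains.

We can also list the closed sets. Their intersections with any vertex subset are the closed sets of the induced order, and there are at most $4N$ of these. List them recursively for the two halves of the vertex set, and test every union. The list gives $\Delta$, and the same method gives every set $Y$ needed in Figure 2. Theorem 2.1 now yields a flow of value $\Delta$.

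Finally, undo the contractions. Send the flow of each infinite arc along a simple path of big arcs between representatives. Connect the two ends of each finite arc to their representatives in the same way. There are $O(n^2)$ such paths, each carrying $O(n^2U)$, so no big arc is overloaded. Add the result to $f$. ∎

Taking $\epsilon=1$ and applying cut counting gives a tradeoff with Theorem 4.2.

COROLLARY 5.1. *A max-flow in an arbitrarily weighted undirected graph can be found with high probability in time $((v/c)\log n)^{O(1)}$ using $n^{O(v/c)}$ processors.*

## 6 Open Questions

For binary weights, we have placed constant $v/c$ in $\mathcal{RNC}$, while $v/c=n^\epsilon$ is $\mathcal P$-hard. When $v/c$ is polylogarithmic, Corollary 5.1 gives polylogarithmic time but uses quasi-polynomially many processors. Is this case in $\mathcal{RNC}$? The only obstacle in our approach is the exponential dependence on $k$ in Lemma 2.1.

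Corollary 4.1 certifies the value $c$ for one pair of vertices at a time. A packing of spanning arborescences of total weight $c$ would certify it for all pairs at once. Can such a packing be found exactly in $\mathcal{RNC}$?

## References

[AKL+24] A. Agarwal, S. Khanna, H. Li, P. Patil, C. Wang, N. White, and P. Zhong. "Parallel approximate maximum flows in near-linear work and polylogarithmic depth". In *SODA*, 2024.

[BGJV25] J. van den Brand, H. Gholizadeh, Y. Jiang, and T. de Vos. "Parallel minimum cost flow in near-linear work and square root depth for dense instances". arXiv:2503.13274, 2025.

[CKL+22] L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, and S. Sachdeva. "Maximum flow and minimum-cost flow in almost-linear time". In *FOCS*, 2022.

[Coh95] E. Cohen. "Approximate max-flow on small depth networks". *SIAM Journal on Computing*, 24, 1995.

[DKM+11] C. Daskalakis, R. M. Karp, E. Mossel, S. Riesenfeld, and E. Verbin. "Sorting and selection in posets". *SIAM Journal on Computing*, 40, 2011.

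[EMPS16] A. Ene, G. Miller, J. Pachocki, and A. Sidford. "Routing under balance". In *STOC*, 2016.

[EV18] D. Eppstein and V. V. Vazirani. "NC algorithms for computing a perfect matching and a maximum flow in one-crossing-minor-free graphs". arXiv:1802.00084, 2018.

[Ful56] D. R. Fulkerson. "Note on Dilworth's decomposition theorem for partially ordered sets". *Proceedings of the AMS*, 7, 1956.

[GG18] B. Geissmann and L. Gianinazzi. "Parallel minimum cuts in near-linear work and low depth". In *SPAA*, 2018.

[GSS82] L. M. Goldschlager, R. A. Shaw, and J. Staples. "The maximum flow problem is log space complete for P". *Theoretical Computer Science*, 21, 1982.

[Hoc01] D. S. Hochbaum. "An efficient algorithm for image segmentation, Markov random fields and related problems". *Journal of the ACM*, 48, 2001.

[Ish03] H. Ishikawa. "Exact optimization for Markov random fields with convex priors". *IEEE Transactions on Pattern Analysis and Machine Intelligence*, 25, 2003.

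[Jag90] H. V. Jagadish. "A compression technique to materialize transitive closure". *ACM Transactions on Database Systems*, 15, 1990.

[Kar93] D. R. Karger. "Global min-cuts in RNC, and other ramifications of a simple min-cut algorithm". In *SODA*, 1993.

[Kar99] D. R. Karger. "Random sampling in cut, flow, and network design problems". *Mathematics of Operations Research*, 24, 1999.

[KL15] D. R. Karger and M. S. Levine. "Fast augmenting paths by random sampling from residual graphs". *SIAM Journal on Computing*, 44, 2015.

[KP26] A. Karczmarz and P. Pilarski. "Strongly polynomial parallel maximum flow revisited". arXiv:2608.12171, 2026.

[KUW86] R. M. Karp, E. Upfal, and A. Wigderson. "Constructing a perfect matching is in random NC". *Combinatorica*, 6, 1986.

[NL26] "Maximum flow and minimum-cost flow in near-linear time". Preprint, arXiv:2612.21496, 2026.

[Orl13] J. B. Orlin. "Max flows in O(nm) time, or better". In *STOC*, 2013.

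[PQ80] J.-C. Picard and M. Queyranne. "On the structure of all minimum cuts in a network and applications". *Mathematical Programming Study*, 13, 1980.

[PR75] J.-C. Picard and H. D. Ratliff. "Minimum cuts and related problems". *Networks*, 5, 1975.

[She13] J. Sherman. "Nearly maximum flows in nearly linear time". In *FOCS*, 2013.

[SS91] M. Serna and P. Spirakis. "Tight RNC approximations to max flow". In *STACS*, 1991.

[Top78] D. M. Topkis. "Minimizing a submodular function on a lattice". *Operations Research*, 26, 1978.
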